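# A CHARACTERIZATION OF THE TAYLOR EXPANSIONS OF MONOTONE DIVERGENCES AT EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divergences that are monotone under Markov kernels and smooth on every finite simplex. Corcuera and Giummolè stated a fourth order expansion, on arbitrary sample spaces, for those that are regular. We show that these hypotheses are not enough: the second order expansion holds, even without regularity, but a regular and jointly convex example has no third order expansion. If the divergence is regular and also of class $C^{n+1}$ along smooth one-parameter models, we prove the expansion of order $n$, for any $n$, with a remainder bound that does not depend on the sample space. For likelihood ratios uniformly close to one, we find the sharp number of classes on which an expansion has to be checked, and we determine exactly which series occur as uniform expansions of monotone divergences.

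*Key words and phrases:* Monotone divergence, Markov kernel, Taylor expansion, convex order, $f$-divergence.

## 1. Introduction

When two populations are close, a divergence between them is usually replaced by the first terms of its Taylor expansion. The second order term gives a metric, the third gives a connection, and later terms enter the asymptotic comparison of statistical procedures. Grouping or randomizing the observations should not increase a divergence. It is natural to ask which expansions are compatible with this requirement, and whether an expansion computed for finitely many classes remains valid for infinitely many.

For finitely many classes, Čencov (1972) found the second order term, and Corcuera and Giummolè (1998) found the third and fourth. The form of all later terms follows from the classification of invariant tensors by Schwachhöfer, Ay, Jost and Lê (2017). That classification holds on arbitrary sample spaces, but it does not say whether a given divergence has an expansion there. For $f$-divergences the remainder can be estimated under the integral sign, see Anastassiou (2005) and Nielsen and Hadjeres (2019). For general monotone and regular divergences, the only statement beyond second order known to us is Theorem 4.2 of Corcuera and Giummolè (1998), which carries the fourth order expansion to arbitrary spaces by a passage to the limit. That passage needs a remainder uniform in the number of classes, and we shall see that the statement is false without a further hypothesis.

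In this paper we supply such a hypothesis and extend the theorem to every order. For a monotone divergence that is smooth on the simplexes, we prove the following.

1. If it is regular and of class $C^{n+1}$ along $L^p$-smooth models, $n+1\le p\le\infty$, the expansion of order $n$ holds on every sample space. The remainder is $O(\|L-L^{-1}\|_p^{n+1})$, where $L$ is the likelihood ratio (Theorem 4.3).
2. With no further hypothesis, the remainder for $\|L-1\|_\infty\le\varepsilon$ exceeds the worst remainder on $N$ classes by at most $C\varepsilon^2N^{-2}$. This gives necessary and sufficient conditions for the expansions to hold uniformly (Theorem 4.1 and Corollary 4.1).
3. The rate $\varepsilon^2N^{-2}$ is optimal, and the third order expansion can fail in any bounded direction that takes infinitely many values (Theorem 4.2).

We also prove a converse. A series is the expansion to all orders, uniformly in the supremum norm, of some monotone divergence if and only if it satisfies an explicit sequence of inequalities (Theorem 4.4).

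## 2. Some basic definitions

A *divergence* assigns a value $D(P,Q)\in(-\infty,+\infty]$ to each pair of probability measures on a common measurable space $(\mathcal X,\mathcal A)$. We write $P_\alpha$ for the restriction of $P$ to a finite sub-$\sigma$-field $\mathcal A_\alpha$, and $S_{m-1}$ for the simplex of strictly positive probabilities on $m$ points.

DEFINITION 2.1. $D$ is *monotone* if $D(KP,KQ)\le D(P,Q)$ for every Markov kernel $K$. It is *regular* if $D(P,Q)=\lim_\alpha D(P_\alpha,Q_\alpha)$ along the directed set of finite sub-$\sigma$-fields. It is *smooth* if it is finite and $C^\infty$ on $S_{m-1}\times S_{m-1}$ for every $m$.

These are the three hypotheses of Corcuera and Giummolè (1998). For $Q\ll P$ we put
$$L=\frac{dQ}{dP},\qquad u=L-1,\qquad \chi_k=\int u^k\,dP ,$$
and we set $\chi_2=\infty$ if $Q\not\ll P$. Norms are taken with respect to $P$. The law $\mu$ of $u$ under $P$ is centered, and we also write $\chi_k(\mu)$. If $\mu'$ is the law attached to $(P,Q)$ and $\mu$ the one attached to $(KP,KQ)$, the conditional Jensen inequality gives
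$$\int f\,d\mu\le\int f\,d\mu'\qquad\text{for convex } f. \tag{2.1}$$
We use the standard fact that $f$-divergences are monotone, regular and jointly convex (Liese and Vajda (2006)). In our notation they are $\int f(u)\,dP$ with $f$ convex. If $f$ is superlinear, their value is $+\infty$ when $Q\not\ll P$.

PROPOSITION 2.1. *Let $D$ be monotone. If $Q\ll P$ and $L$ takes finitely many values, then $D(P,Q)$ depends only on the law of $L$ under $P$. In particular $D(P,P)$ is a constant $D_0$, and $D\ge D_0$.*

PROOF. Let $L$ take the values $l_i$ with probabilities $x_i>0$. The statistic $L$ sends $(P,Q)$ to the pair $((x_i),(l_ix_i))$, and the kernel $i\mapsto P(\cdot\mid L=l_i)$ sends it back. The last inequality follows by mapping $\mathcal X$ to a point. □

We shall need a notion of smoothness that involves infinitely many classes. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let
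$$\phi(z)=z+\sqrt{1+z^2}=\exp(\operatorname{arcsinh}z).$$
This is one of the deformed exponentials used as charts by Pistone (2009). For $v\in L^p(\lambda)$, let $Q_v$ have density $\phi(v)/\int\phi(v)\,d\lambda$.

DEFINITION 2.2. $D$ is *$(r,p)$-smooth* if, for every $C^\infty$ curve $t\mapsto v_t\in L^p(\lambda)$ with $v_0=0$, the function $t\mapsto D(\lambda,Q_{v_t})$ is of class $C^r$ near $t=0$.

Only one-parameter models are involved, and no uniformity over models is required.

*Remark.* Let $f$ be smooth and convex on $(0,\infty)$. Then $\int f(L)\,dP$ is $(r,\infty)$-smooth for all $r$. It is $(r,p)$-smooth for $r\le p<\infty$ if $|x^if^{(i)}(x)|\le C(x^p+x^{-p})$ for $0\le i\le r$.

Indeed, for $i+j\le r$ and $Z$ in a compact subset of $(0,\infty)$, we then have $|\partial_z^i\partial_Z^jf(\phi(z)/Z)|\le C(1+|z|)^{p-i}$. A smooth curve in $L^p$ has a version that is smooth in $t$, with $\sup_{|t|\le1}|\partial_t^iv_t|\in L^p$ for each $i$. So we may differentiate $r$ times by dominated convergence. The property passes to smooth functions of finitely many such integrals. This covers both Kullback–Leibler divergences, the squared Hellinger distance, and the Rényi divergences of order in $(0,p]$.

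## 3. The multinomial case

### 3.1 *The local structure of $D$*

By a *term of order $j$* we mean a polynomial
$$U_j=\sum_{\substack{k_1\ge\dots\ge k_l\ge2\\ k_1+\dots+k_l=j}}c_{k_1\cdots k_l}\,\chi_{k_1}\cdots\chi_{k_l}$$
with constant coefficients. Given such terms, we put $T_n=D_0+U_2+\dots+U_n$. In the notation of Corcuera and Giummolè (1998),
$$T_4=D_0+D_1\chi_2+D_2\chi_3+D_3\chi_4+D_4\chi_2^2 .$$
The following result is the symmetric case of the classification of Schwachhöfer et al. (2017). We include a short proof.

THEOREM 3.1. *If $D$ is monotone and smooth, there are unique terms $U_2,U_3,\dots$ such that, for all $n$ and $m$,*
$$|D(P,Q)-T_n(P,Q)|\le C\|u\|_\infty^{n+1}$$
*whenever $\|u\|_\infty\le1/2$ and $P$ lies in a compact subset of $S_{m-1}$. The constant depends on $D$, $n$ and the compact set.*

PROOF. Expand $D(P,(1+u)P)$ at $u=0$ on the hyperplane $\int u\,dP=0$. The linear term vanishes because $D\ge D_0$.

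Let $P$ be uniform on $m\ge j$ points. The Taylor term of degree $j$ is invariant under permutations. Composed with the orthogonal projection on the hyperplane, it is a homogeneous symmetric polynomial on $\mathbb R^m$, and hence a polynomial in the first $j$ power sums. On the hyperplane it is therefore a term of order $j$. This term is unique because, by the Vandermonde determinant, the values of $(\chi_2,\dots,\chi_j)$ fill an open set.

Splitting every point into $h$ equal parts changes neither $D$ nor the $\chi_k$. So $m$ and $mh$ give the same term, and hence all $m\ge j$ do. Any $P$ with rational masses can be split into a uniform distribution on at least $j$ points, and the remaining $P$ follow by continuity of the derivatives. Taylor's theorem gives the bound. □

### 3.2 *Approximation by multinomial pairs*

For $0<\varepsilon\le1/2$ and $N\ge2$, let $\mathcal M(\varepsilon,N)$ be the set of pairs on at most $N$ points, each of $P$-mass at least $N^{-3}$, with $\|u\|_\infty\le\varepsilon$.

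We approximate a general pair from both sides. The device is known as degrading and upgrading in coding theory, where the rate $N^{-2}$ also appears (Tal and Vardy (2013), Kartowsky and Tal (2017)). In probability it is known as primal and dual quantization (Pagès and Wilbertz (2010), Jourdain and Pagès (2020)). We need in addition the lower bound on the masses.

PROPOSITION 3.1. *Let $\|u\|_\infty\le\varepsilon$. There are pairs $(P^\pm,Q^\pm)\in\mathcal M(\varepsilon,N)$ and Markov kernels sending $(P^+,Q^+)$ to $(P,Q)$ and $(P,Q)$ to $(P^-,Q^-)$, such that*
$$|\chi_k^\pm-\chi_k|\le3k(k-1)\,\varepsilon^kN^{-2},\qquad k\ge2. \tag{3.1}$$

PROOF. The functions $\binom k2\varepsilon^{k-2}x^2\pm x^k$ are convex on $[-\varepsilon,\varepsilon]$. By (2.1), it is enough to construct the kernels and prove (3.1) for $k=2$.

Cut $[-\varepsilon,\varepsilon]$ into $N$ equal intervals and take their inverse images under $u$. Merge the cells of mass less than $N^{-3}$ with a cell of largest mass. Let $(P^-,Q^-)$ be the pair induced on the resulting partition. Then $\chi_2-\chi_2^-$ is the least mean square error in approximating $u$ by a function constant on the cells. Using the midpoints of the intervals, we find it is at most $\varepsilon^2N^{-2}+4\varepsilon^2N^{-2}$.

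For the upper pair, take $N$ equally spaced points $-\varepsilon=z_1<\dots<z_N=\varepsilon$. We randomize $u$ in three steps, each preserving the conditional mean.

1. Round $u$ to one of its two neighbouring grid points.
2. With probability $2N^{-3}$, independently of the previous step, replace the result by $\pm\varepsilon$. Since the mean is zero, each endpoint now has mass at least $N^{-3}$.
3. Replace by $\pm\varepsilon$ every interior grid value whose mass is now less than $N^{-3}$.

Call the result $Z$. The steps increase the second moment by at most $\varepsilon^2(N-1)^{-2}$, $2\varepsilon^2N^{-3}$ and $\varepsilon^2N^{-2}$ respectively. The total is at most $6\varepsilon^2N^{-2}$.

Let $w_i(x)$ be the conditional probability of $Z=z_i$ given $x\in\mathcal X$, so that $\sum_iw_i=1$ and $\sum_iz_iw_i=u$. Discarding the points of mass zero, define
$$P^+(i)=\int w_i\,dP,\qquad Q^+(i)=(1+z_i)P^+(i),\qquad K(i,A)=\frac1{P^+(i)}\int_Aw_i\,dP.$$
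Then $KP^+=P$ and $KQ^+=Q$. □

## 4. The general case

### 4.1 *The passage to the limit*

Let $D$ be monotone and smooth, with $T_n$ given by Theorem 3.1. Define
$$R_n(\varepsilon)=\sup_{\|u\|_\infty\le\varepsilon}|D-T_n|,\qquad R_n(\varepsilon,N)=\sup_{\mathcal M(\varepsilon,N)}|D-T_n|,$$
where the first supremum runs over pairs $Q\ll P$ on all measurable spaces. Regularity is not needed in the next two results.

THEOREM 4.1. *Let $D$ be monotone and smooth. Let $2\le r\le n$ be such that $U_j=0$ for $2\le j<r$; the value $r=2$ is always allowed. There is a constant $C$, depending only on $T_n$, such that for all $0<\varepsilon\le1/2$ and $N\ge2$,*
$$R_n(\varepsilon,N)\le R_n(\varepsilon)\le R_n(\varepsilon,N)+C\varepsilon^rN^{-2}. \tag{4.1}$$

PROOF. With the pairs of Proposition 3.1,
$$D(P^-,Q^-)\le D(P,Q)\le D(P^+,Q^+).$$
By (3.1) and $|\chi_k|\le\varepsilon^k$, the value of $U_j$ at either pair differs from its value at $(P,Q)$ by at most $C\varepsilon^jN^{-2}$. Subtracting $T_n(P,Q)$ gives the result. □

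COROLLARY 4.1. *Let $D$ be monotone and smooth, and let $\varepsilon\to0$.*

(a) *$R_2(\varepsilon)=o(\varepsilon^2)$. More generally, $R_r(\varepsilon)=o(\varepsilon^r)$ for $r$ as in Theorem 4.1.*

(b) *For $n\ge3$, $R_n(\varepsilon)=o(\varepsilon^n)$ if and only if $R_n(\varepsilon,\lceil b\varepsilon^{1-n/2}\rceil)=o(\varepsilon^n)$ for every $b>0$.*

(c) *$R_n(\varepsilon)=O(\varepsilon^{n+1})$ for all $n$ if and only if there are constants $C_n$ and exponents $0\le a_n=o(n)$ such that $R_n(\varepsilon,N)\le C_nN^{a_n}\varepsilon^{n+1}$ for all $n,N,\varepsilon$.*

PROOF. For fixed $N$, Theorem 3.1 gives $R_r(\varepsilon,N)=O(\varepsilon^{r+1})$. Letting first $\varepsilon\to0$ and then $N\to\infty$ in (4.1) proves (a).

In (b) and (c), necessity is clear. Under the condition in (b), (4.1) gives $\limsup\varepsilon^{-n}R_n(\varepsilon)\le Cb^{-2}$ for every $b$.

Under the condition in (c), fix $n$ and choose $q>n$ with $q-na_q/2\ge n$. Applying (4.1) at order $q$ with $N=\lceil\varepsilon^{-n/2}\rceil$ gives $R_q(\varepsilon)=O(\varepsilon^{n+1})$. Finally, $T_q-T_n=O(\varepsilon^{n+1})$. □

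The next theorem shows that these conclusions are sharp, even for regular and jointly convex divergences. The proof is in the Appendix.

THEOREM 4.2. *In each of the cases below there is a monotone, regular, smooth and jointly convex divergence $D$ with the stated property. It satisfies $\chi_2/2\le D\le\chi_2$ and equals $\chi_2$ near the diagonal of every $S_{m-1}\times S_{m-1}$, so that $T_n=\chi_2$ for all $n$.*

(a) *Let $N(\varepsilon)$, $0<\varepsilon\le1/2$, be a nonincreasing positive integer that tends to infinity as $\varepsilon\to0$. Then $D=\chi_2$ whenever $\|u\|_\infty\le\varepsilon$ and $u$ takes at most $N(\varepsilon)$ values. On the other hand, for $P=\lambda$ and $u(x)=t(2x-1)$,*
$$\chi_2-D\ge\frac{c\,t^2}{N(t/4)^2},\qquad 0<t\le\frac12, \tag{4.2}$$
*with an absolute constant $c>0$.*

(b) *Let $P$ be given, and let $v$ be centered, with $\|v\|_\infty\le1$, and not almost surely equal to a simple function. Let $\omega(t)\to0$ as $t\downarrow0$. Then $\chi_2-D\ge t^2\omega(t)$ for $u=tv$, along a sequence $t\downarrow0$.*

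Take $N(\varepsilon)=\lceil\log(1/\varepsilon)\rceil$ in (a). On the model with densities $1+t(2x-1)$, the difference $D-t^2/3$ is $o(t^2)$ by Corollary 4.1(a), but it is not $O(t^3)$. Thus Theorem 4.2 of Corcuera and Giummolè (1998) fails on this model, whatever constants are used.

Other choices of $N(\varepsilon)$ show that Corollary 4.1 cannot be improved. With $N(\varepsilon)=\lceil b\varepsilon^{1-n/2}\rceil$ we see that no single value of $b$ suffices in part (b) of the corollary. With $N(\varepsilon)=\lceil\varepsilon^{-1/\beta}\rceil$, $\beta>0$, we have $R_n(\varepsilon,N)\le N^{\beta(n-1)}\varepsilon^{n+1}$ and $R_n(\varepsilon)\ge c'\varepsilon^{2+2/\beta}$. So $a_n=o(n)$ cannot be relaxed to $a_n\le\beta n$ in part (c).

*Remark.* The form of the remainder also needs care. Let $D=\int L\log L\,dP$. Take $u=1$ on a set of mass $\eta$ and $u=-\eta/(1-\eta)$ elsewhere. Then $D-T_4\sim(2\log2-17/12)\eta$, while $\chi_4\sim\eta$. So the remainder is not $o(\chi_4)$ as $\chi_4\to0$, even for this divergence.

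### 4.2 *The expansion of arbitrary order*

We can now state the main theorem. For equivalent $P$ and $Q$, put $\rho_p=\|L-L^{-1}\|_p$.

THEOREM 4.3. *Let $n\ge2$ and $n+1\le p\le\infty$. Let $D$ be monotone, regular, smooth and $(n+1,p)$-smooth. There are constants $\delta,C>0$ such that, on every measurable space and for all equivalent $P,Q$ with $\rho_p\le\delta$,*
$$\Bigg|D(P,Q)-D_0-\sum_{\substack{k_1\ge\dots\ge k_l\ge2\\k_1+\dots+k_l\le n}}c_{k_1\cdots k_l}\prod_{i=1}^l\int\Big(\frac{dQ}{dP}-1\Big)^{k_i}dP\Bigg|\le C\rho_p^{\,n+1}. \tag{4.3}$$
*The coefficients are those of Theorem 3.1.*

For $p=n+1$ the bound is $C\int|L-L^{-1}|^{n+1}dP$. For $p=\infty$ it gives $R_n(\varepsilon)=O(\varepsilon^{n+1})$, since $\rho_\infty\le3\|u\|_\infty$ when $\|u\|_\infty\le1/2$. The first step of the proof uses the method of joining segments into one smooth curve, as in Boman (1967) and Kriegl and Michor (1997).

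PROOF. Let $V$ be the set of simple functions on $[0,1]$ with $\|v\|_p\le1$. For $v\in V$, the function $d_v(s)=D(\lambda,Q_{sv})$ is $C^\infty$, by Proposition 2.1 and smoothness.

*Step 1.* We claim that there are $0<\delta\le1$ and $M$ such that $|d_v^{(n+1)}(s)|\le M$ for all $v\in V$ and $|s|\le\delta$.

Suppose not, and put $b_k=2^{-k^2}$. There are then $v_k\in V$ and $|s_k|\le b_k$ with $|d_{v_k}^{(n+1)}(s_k)|>k\,b_k^{-n-1}$. Let $t_k=4^{-k}$. Let $\zeta$ be smooth, equal to one near zero and supported in $(-1/2,1/2)$. Define
$$\gamma(t)=\sum_{k\ge1}\zeta\Big(\frac{t-t_k}{t_k}\Big)\big(s_k+b_k(t-t_k)\big)v_k .$$
The summands have disjoint supports in $t$. The $r$th derivative of the $k$th summand has $L^p$ norm at most $C_r4^{kr}b_k$, which is summable in $k$. So $\gamma$ is a $C^\infty$ curve in $L^p$, and $\gamma(0)=0$.

The derivative of order $n+1$ of $D(\lambda,Q_{\gamma(t)})$ at $t_k$ equals $b_k^{n+1}d_{v_k}^{(n+1)}(s_k)$. This is unbounded as $t_k\to0$, which contradicts $(n+1,p)$-smoothness.

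*Step 2.* A bound of the same kind holds for $T_n(\lambda,Q_{sv})$. Put $Z_i(s)=\int\phi(sv)^i\,d\lambda$. Then
$$\chi_k(\lambda,Q_{sv})=\sum_{i=0}^k\binom ki(-1)^{k-i}\frac{Z_i(s)}{Z_1(s)^i}.$$
The estimates $|\phi^{(r)}(z)|\le C_r(1+|z|)^{1-r}$ and the Leibniz rule give $|(\phi^i)^{(r)}(z)|\le C(1+|z|)^{i-r}$. Hence, for $i\le n$, $r\le n+1$ and $|s|\le1$,
$$|Z_i^{(r)}(s)|\le C\int(1+|v|)^{n+1}d\lambda\le 2^{n+1}C.$$
Since $\phi$ is convex and increasing, we also have $Z_1(s)\ge\phi(-1)>0$. So the derivative of order $n+1$ of $T_n(\lambda,Q_{sv})$ is bounded uniformly in $v\in V$ and $|s|\le1$.

*Step 3.* Let $e_v(s)=d_v(s)-T_n(\lambda,Q_{sv})$. For each fixed $v\in V$, Theorem 3.1 gives $e_v(s)=O(s^{n+1})$, so the derivatives of $e_v$ of order at most $n$ vanish at zero. Steps 1 and 2 then give $|e_v(s)|\le C|s|^{n+1}$ for $|s|\le\delta$, with $C$ independent of $v$.

Let $(P,Q)$ have a simple likelihood ratio, with $0<\rho_p\le\delta$. By Proposition 2.1 we may suppose $P=\lambda$. Put $w=(L-L^{-1})/2$, so that $\phi(w)=L$ and $Q=Q_w$. Taking $s=\|w\|_p$ and $v=w/s$ proves (4.3) for this pair. The case $\rho_p=0$ is trivial.

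*Step 4.* In general, $(P_\alpha,Q_\alpha)$ has the simple likelihood ratio $L_\alpha=E(L\mid\mathcal A_\alpha)$, and
$$\rho_p(P_\alpha,Q_\alpha)\le\rho_p(P,Q).$$
For $p<\infty$ this follows from the convexity of $|x-x^{-1}|^p=(x^2-2+x^{-2})^{p/2}$. For $p=\infty$ it holds because a bound on $\rho_\infty$ confines $L$ to an interval.

Since $L\le1+|L-L^{-1}|$, we have $L\in L^n(P)$, and so $L_\alpha\to L$ in $L^n(P)$. Therefore $T_n(P_\alpha,Q_\alpha)\to T_n(P,Q)$. By regularity, the bound of Step 3 passes to the limit. □

### 4.3 *The attainable coefficients*

Now let $D_0$ and the terms $U_2,U_3,\dots$ be prescribed arbitrarily. For a law $\mu$ with bounded support, define
$$H_n(x,\mu)=\sum_{k=2}^nk(k-1)\,x^{k-2}\,\frac{\partial T_n}{\partial\chi_k}(\mu).$$
This is the second derivative of the local utility of $T_n$ in the sense of Machina (1982), who related convexity of local utilities to monotonicity in the convex order. See also Cheng and Kim (2024). The difficulty here is that the series may diverge and its partial sums need not be monotone.

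THEOREM 4.4. *The following statements are equivalent.*

(a) *There is a monotone divergence $D$ such that $\sup_{\|u\|_\infty\le\varepsilon}|D-T_n|=O(\varepsilon^{n+1})$ for every $n$.*

(b) *There is such a divergence that is also regular, smooth and $(r,\infty)$-smooth for every $r$.*

(c) *For every $n\ge2$ there is a constant $C_n$ such that*
$$H_n(x,\mu)\ge-C_n\varepsilon^{n-1} \tag{4.4}$$
*whenever $0<\varepsilon\le1$, $|x|\le\varepsilon$ and $\mu$ is a centered law on $[-\varepsilon,\varepsilon]$.*

PROOF. Clearly (b) implies (a). That (c) implies (b) is proved in the Appendix.

Assume (a). Since $H_n$ is bounded, it suffices to consider small $\varepsilon$. Put $\eta=\varepsilon^n$ and
$$\mu_0=(1-\eta)\mu+\tfrac\eta2\delta_{-x}+\tfrac\eta2\delta_x,\qquad \mu_1=(1-\eta)\mu+\tfrac\eta2\delta_{-x}+\tfrac\eta4(\delta_{x-\eta}+\delta_{x+\eta}).$$
Both laws are centered and supported in $[-2\varepsilon,2\varepsilon]$. Realize $\mu_1$ on the disjoint union of $[-\varepsilon,\varepsilon]$ and three points. Merging the last two points gives a pair with law $\mu_0$. Thus monotonicity and (a) give
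$$T_{4n}(\mu_1)-T_{4n}(\mu_0)\ge-C\varepsilon^{4n+1}.$$

On the other hand,
$$\chi_k(\mu_1)-\chi_k(\mu_0)=\tfrac14\eta^3\{k(k-1)x^{k-2}+O(\eta^2)\},\qquad \chi_k(\mu_i)=\chi_k(\mu)+O(\eta).$$
By the mean value theorem,
$$T_{4n}(\mu_1)-T_{4n}(\mu_0)=\tfrac14\varepsilon^{3n}\{H_{4n}(x,\mu)+O(\varepsilon^n)\}.$$
Hence $H_{4n}\ge-C\varepsilon^n$. Since $H_{4n}=H_n+O(\varepsilon^{n-1})$, this gives (4.4). □

COROLLARY 4.2. *For the divergences of Theorem 4.4(b), if $D_1=c_2>0$, all the other coefficients can be prescribed freely. A quadruple $(D_1,D_2,D_3,D_4)$ occurs if and only if either $D_1>0$, or $D_1=D_2=0$ and $D_3,D_4\ge0$.*

PROOF. If $D_1>0$, then $H_n=2D_1+O(\varepsilon)$, so (4.4) holds. Next,
$$H_4=2D_1+6D_2x+12D_3x^2+4D_4\chi_2.$$
Taking $\mu=\delta_0$ in (4.4) gives $D_1\ge0$. If $D_1=0$, it also gives $D_2=0$ and $D_3\ge0$, and taking $x=0$, $\chi_2=\varepsilon^2$ gives $D_4\ge0$. Conversely, in this last case $H_4\ge0$, and we may take $U_j=0$ for $j>4$. □

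### 4.4 *The parametric case*

Let $D$ satisfy the hypotheses of Theorem 4.3. Let $\{P_\theta\}$ be a model of equivalent measures with $\rho_p(P_\theta,P_{\theta'})=O(|\theta'-\theta|)$ as $\theta'\to\theta$. Then
$$D(P_\theta,P_{\theta'})=T_n(P_\theta,P_{\theta'})+O(|\theta'-\theta|^{n+1}).$$
For $n=4$ this is formula (4.2) of Corcuera and Giummolè (1998), with a sharper remainder.

The condition on the model holds, for every finite $p$, at interior points of an exponential family with sufficient statistic $S$. Indeed, $|L-L^{-1}|\le2|\log L|e^{|\log L|}$, and $|\log L|\le C|\theta'-\theta|(1+|S|)$. So models with unbounded likelihood ratios, such as the normal one, are included.

### 4.5 *Concluding remarks*

Monotonicity, regularity and smoothness on the simplexes fix the second order behaviour of a divergence in every bounded direction. They do not fix the third order behaviour in any bounded direction with infinitely many values.

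For $p=\infty$, the hypothesis that we have added is also necessary, up to terms that no expansion can detect. By Theorems 4.3 and 4.4, a smooth monotone divergence has uniform expansions of all orders if and only if it differs, by a quantity that is $O(\|u\|_\infty^n)$ for every $n$, from a monotone, regular and smooth divergence that is $(r,\infty)$-smooth for every $r$. We have not determined the attainable series for finite $p$.

## 5. Appendix

We begin with a smoothness lemma used in both constructions.

A *bounded family* is a family $P_\theta=\pi_\theta\nu$, $Q_\theta=(1+u_\theta)P_\theta$, indexed by an open subset of a Euclidean space. Here $\theta\mapsto\pi_\theta$ and $\theta\mapsto u_\theta$ are $C^\infty$ maps into $L^\infty(\nu)$, and $\pi_\theta$ is locally bounded away from zero. A divergence that is $C^\infty$ on every bounded family is smooth and $(r,\infty)$-smooth for all $r$.

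For smooth $g$ and a multiindex $\tau$, on compact sets of parameters,
$$\Big|\partial^\tau\int g(u_\theta)\,dP_\theta\Big|\le C\sum_{i=0}^{|\tau|}\int|g^{(i)}(u_\theta)|\,dP_\theta, \tag{5.1}$$
with $C$ independent of $g$.

We call a smooth function $g\ge0$ on $\mathbb R$ *admissible* if it grows at most quadratically and $|g^{(i)}|\le C_{i,\kappa}\,g^{1-\kappa}$ for all $i\ge1$ and $0<\kappa\le1/2$.

LEMMA 5.1. *Let $g_1,\dots,g_l$ be admissible, let $b\ge1$, and put $y_j(\theta)=\int g_j(bu_\theta)\,dP_\theta$ for a bounded family. Let $\psi$ be continuous on $[0,\infty)^l$. Suppose that $\tilde\psi(\ell)=\psi(e^{\ell_1},\dots,e^{\ell_l})$ is smooth and that*
$$|\partial^\sigma\tilde\psi(\ell)|\le C_\sigma(e^{\ell_j/2}+e^{\ell_j})\qquad\text{whenever }\sigma_j\ge1. \tag{5.2}$$
*Then $\psi(y_1,\dots,y_l)$ is $C^\infty$ in $\theta$. On compact sets, its derivatives of order $r\ge1$ are $O(b^{r+2})$.*

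PROOF. We have $y_j\le Cb^2$. By (5.1) and Jensen's inequality, $|\partial^\tau y_j|\le Cb^{|\tau|}(y_j+y_j^{1-\kappa})$. Put $\ell_j=\log(y_j+\eta)$, with $0<\eta\le1$. For $\tau\ne0$ the chain rule gives
$$|\partial^\tau\ell_j|\le Cb^{|\tau|}\{1+(y_j+\eta)^{-\kappa}\}^{|\tau|}.$$

A derivative of order $r$ of $\tilde\psi(\ell(\theta))$ is a sum of products. Each product consists of one factor $\partial^\sigma\tilde\psi$ and derivatives, of total order $r$, of those $\ell_j$ with $\sigma_j\ge1$. Let $z$ be the smallest $y_j+\eta$ among these indices, and take $\kappa=1/(2r)$. By (5.2), the product is at most
$$Cb^r(z^{1/2}+z)(1+z^{-\kappa})^r\le C'b^r(1+z)\le C''b^{r+2}.$$
These bounds do not depend on $\eta$. As $\eta\to0$, the functions $\tilde\psi(\ell(\theta))$ converge locally uniformly to $\psi(y(\theta))$. The Arzelà–Ascoli theorem completes the proof. □

PROOF OF THEOREM 4.2. Let $g(x)=c_0\exp\{-1/(x(1-x))\}$ on $(0,1)$ and $g=0$ elsewhere, with $c_0>0$ such that $|g''|\le1$. For an interval $I=(a,a+d)$, put $g_I(x)=d^2g((x-a)/d)$. This function is admissible, and $|g_I''|\le1$.

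For $y\in[0,\infty)^{2N}$, let $\psi_N^0(y)$ be the sum of the $N$ smallest coordinates. Define
$$\psi_N(y)=E\,\psi_N^0(\xi_1y_1,\dots,\xi_{2N}y_{2N}),$$
where the $\xi_j$ are independent, with a $C^\infty$ density supported in $[1/2,1]$. This function has the following properties.

1. It is homogeneous of degree one, and $\psi_N^0/2\le\psi_N\le\psi_N^0$. In particular it vanishes when at most $N$ coordinates are nonzero.
2. It is a minimum of linear forms with coefficients in $[0,1]$. These are the forms $\sum_jE(\xi_j1_{\{j\in J(\xi)\}})\,y_j$, where $J(\xi)$ is a measurable choice of $N$ indices.
3. It satisfies (5.2). In logarithmic coordinates it is the convolution of $\tilde\psi_N^0$ with a smooth compactly supported density. The function $\tilde\psi_N^0$ is locally Lipschitz, with $|\partial_j\tilde\psi_N^0|\le e^{\ell_j}$. We put one derivative $\partial_j$ on $\tilde\psi_N^0$ and all the others on the density.

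Let $N_k\to\infty$, and let $\mathcal I_k$ be a family of $2N_k$ bounded open intervals. Suppose that all the intervals, for all $k$, are pairwise disjoint, and that none has zero in its closure. Put $y_I=\int g_I(u)\,dP$ and
$$D=\chi_2-\sum_{k\ge1}\psi_{N_k}\big((y_I)_{I\in\mathcal I_k}\big),$$
with $D=+\infty$ if $\chi_2=\infty$.

Since $\sum_Ig_I(x)\le x^2/2$, we have $\chi_2/2\le D\le\chi_2$. By property 2, $D$ is a supremum of $f$-divergences with generators
$$f(x)=x^2-\sum_Iw_Ig_I(x),\qquad 0\le w_I\le1.$$
These generators are convex, since their partial sums have second derivative at least one. So $D$ is monotone and jointly convex. It is regular because the supremum over $f$ commutes with the supremum over $\alpha$.

On $S_{m-1}\times S_{m-1}$, the summands with $N_k\ge m$ vanish by property 1. The remaining summands are finite in number and smooth by Lemma 5.1. They vanish near the diagonal, because their intervals stay away from zero.

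For (a), let $N_k=N(2^{-k-1})$. Let $\mathcal I_k$ divide $(2^{-k-1},2^{-k})$ into $2N_k$ intervals of length $d_k=2^{-k-2}/N_k$. Suppose that $\|u\|_\infty\le\varepsilon$ and that $u$ takes at most $N(\varepsilon)$ values. If $2^{-k-1}\ge\varepsilon$, all the $y_I$ with $I\in\mathcal I_k$ vanish. Otherwise $N_k\ge N(\varepsilon)$. In both cases the $k$th summand is zero.

Now let $u$ be uniform on $[-t,t]$, and choose $k$ with $2^{-k}\le t<2^{1-k}$. For $I\in\mathcal I_k$ we have $y_I=d_k^3(2t)^{-1}\int_0^1 g$. The $k$th summand is therefore at least $N_ky_I/2\ge ct^2/N_k^2$. Since $N_k\le N(t/4)$, this proves (4.2).

For (b), let $N_k=k$. The law of $v$ has infinite support. So we can choose $2k$ disjoint bounded open intervals $J$, each meeting this support and staying away from zero. The value $e_k$ of $\psi_k$ at the vector $(\int g_J(v)\,dP)_J$ is positive.

Let $\mathcal I_k$ consist of the intervals $t_kJ$. We choose $0<t_k<1/(k+1)$ inductively, so small that $\omega(t_k)\le e_k$ and that these intervals miss all the earlier ones. Since $g_{tJ}(tx)=t^2g_J(x)$, the $k$th summand at $u=t_kv$ equals $e_kt_k^2$. □

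PROOF THAT (c) IMPLIES (b) IN THEOREM 4.4. We first sum the series as in Borel's lemma. We then add a correction that vanishes to infinite order and restores monotonicity.

*Step 1: summing the series.* Let $0\le\zeta\le1$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. For $0<\delta_j\le1$ and $2\le k\le j$, put $g_{jk}(x)=x^k\zeta(x/\delta_j)$. For any law $\mu$ on $\mathbb R$, let $M_j(\mu)=(\int g_{jk}\,d\mu)_{2\le k\le j}$, and define
$$A_j(\mu)=U_j(M_j(\mu)),\qquad h_j(x,\mu)=\sum_k\frac{\partial U_j}{\partial\chi_k}(M_j(\mu))\,g_{jk}''(x).$$
By the weighted homogeneity of $U_j$, there are constants $B_j$, independent of $\delta_j$, with the following properties.

- If $x$ and the support of $\mu$ lie in $[-\varepsilon,\varepsilon]$, where $\varepsilon\le\infty$, then $|A_j|\le B_j\min(\varepsilon,\delta_j)^j$ and $|h_j|\le B_j\min(\varepsilon,\delta_j)^{j-2}$.
- If $X$ and $X'$ have laws $\mu$ and $\mu'$, then $|h_j(x,\mu)-h_j(x,\mu')|\le B_j\delta_j^{j-3}E|X-X'|$.
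- On a compact part of a bounded family, the derivatives of $A_j$ of order $r\le j$ are at most $K_rB_j\delta_j^{j-r}$, with $K_r$ independent of $j$. This follows from (5.1), since at most $r$ factors of each monomial are differentiated.

Choose $\delta_j$ with $B_j\delta_j\le2^{-j}$, and put $A=\sum_jA_j$ and $h=\sum_jh_j$. Both are bounded, $A$ is $C^\infty$ on bounded families, and
$$|h(x,\mu)-h(x,\mu')|\le C_0E|X-X'|. \tag{5.3}$$
For small $\varepsilon$, the cutoffs with $j\le n$ equal one on $[-\varepsilon,\varepsilon]$. Hence, when $x$ and the support of $\mu$ lie in $[-\varepsilon,\varepsilon]$,
$$D_0+A=T_n+O(\varepsilon^{n+1}),\qquad h=H_n+O(\varepsilon^{n-1}). \tag{5.4}$$

*Step 2: bounding the negative part of $h$.* Put $\omega_0=1+\sup|h|$. For $k\ge1$, let $\omega_k$ be the supremum of $\max(-h(x,\mu),0)$ over $|x|\le2^{1-k}$ and centered laws $\mu$ on $[-2^{1-k},2^{1-k}]$. By (4.4) and (5.4),
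$$\omega_k=O(2^{-kr})\qquad\text{for every }r. \tag{5.5}$$

Let $X$ have an arbitrary centered law $\mu$, and put $z_k=E(|X|1_{\{|X|>2^{-k}\}})$. The variable $X'$ obtained by centering $X1_{\{|X|\le2^{-k}\}}$ satisfies $|X'|\le2^{1-k}$ and $E|X-X'|\le2z_k$. So (5.3) gives
$$-h(x,\mu)\le\omega_k+2C_0z_k,\qquad |x|\le2^{-k},\quad k\ge1. \tag{5.6}$$
With $B=1+2C_0$, we claim that for all $x$,
$$-h(x,\mu)\le B\sum_{k\ge0}\Big(\omega_k1_{\{|x|>2^{-k-1}\}}+\sqrt{\omega_kz_{k+1}}\Big). \tag{5.7}$$

Let $k\ge0$ be the first index for which $|x|>2^{-k-1}$ or $z_{k+1}>\omega_{k+1}$. If there is none, (5.6) and (5.5) give $-h\le0$.

Otherwise $-h\le B\omega_k$. For $k=0$ this holds by the definition of $\omega_0$, and for $k\ge1$ it follows from (5.6) and the minimality of $k$. If $|x|>2^{-k-1}$, the claim follows. If not, then $z_{k+1}>\omega_{k+1}$, and (5.6) at index $k+1$ gives $-h\le Bz_{k+1}$. Combining the two bounds, $-h\le B\sqrt{\omega_kz_{k+1}}$. This proves (5.7).

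*Step 3: the correction.* Let $G=0$ on $[-1,1]$, and $G(x)=6s^2e^{-1/s}$ for $s=|x|-1>0$. This function is admissible. It is convex, since $G''=6(2+2/s+1/s^2)e^{-1/s}$ for $s>0$. For $|x|\ge2$ it satisfies $G''(x)\ge1$ and $G(x)\ge|x|$. Put
$$G_k(x)=G(2^{k+2}x),\qquad Y_k(\mu)=\int G_k\,d\mu,\qquad F=\sum_{k\ge0}\omega_kG_k,\qquad W(\mu)=\sum_{k\ge0}\sqrt{\omega_kY_k(\mu)} .$$
We have $z_{k+1}\le Y_k\le C4^k\chi_2$, so (5.5) makes these sums finite when $\chi_2<\infty$. Inequality (5.7) becomes
$$h(x,\mu)+BF''(x)+BW(\mu)\ge0. \tag{5.8}$$
Define
$$D(P,Q)=D_0+A(\mu)+B\int F\,d\mu+B\,\chi_2(\mu)\,W(\mu)$$
if $\chi_2<\infty$, and $D=+\infty$ otherwise. We check the required properties in turn.

*Monotonicity.* Let $\mu'$ and $\mu$ be the laws attached to $(P,Q)$ and $(KP,KQ)$. We may assume $\chi_2(\mu')<\infty$. Put $\mu_s=(1-s)\mu+s\mu'$. Termwise differentiation gives
$$A(\mu')-A(\mu)=\int_0^1\!\!\int f_s\,d(\mu'-\mu)\,ds,\qquad f_s=\sum_{j,k}\frac{\partial U_j}{\partial\chi_k}(M_j(\mu_s))\,g_{jk}.$$
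The series for $f_s$ converges in $C^2$, and $f_s''=h(\cdot,\mu_s)$.

By (2.1), $W(\mu_s)\le W(\mu')$ for $0\le s\le1$. So (5.8) shows that $f_s(x)+BF(x)+BW(\mu')x^2$ is convex. Applying (2.1) to this function and integrating in $s$, we obtain
$$A(\mu')-A(\mu)+B\int F\,d(\mu'-\mu)+BW(\mu')\{\chi_2(\mu')-\chi_2(\mu)\}\ge0.$$
Since $W(\mu)\le W(\mu')$, the difference $D(P,Q)-D(KP,KQ)$ is at least the left side.

*Regularity.* If $\chi_2<\infty$, then $E(u\mid\mathcal A_\alpha)\to u$ in $L^2(P)$. So $\chi_2$, each $A_j$ and each $Y_k$ converge along the restrictions, and the series defining $D$ converge uniformly in $\alpha$. If $\chi_2=\infty$, then $\chi_2(P_\alpha,Q_\alpha)\to\infty$. Since $A$ is bounded and $F(x)\ge cx^2-C$ for some $c>0$, also $D(P_\alpha,Q_\alpha)\to\infty$.

*Smoothness.* Apply Lemma 5.1 with $b=2^{k+2}$, first with $\psi(y)=y$ and then with $\psi(y)=\sqrt y$. On a bounded family, the derivatives of order $r$ of $Y_k$ and $\sqrt{Y_k}$ are locally $O(2^{k(r+2)})$. By (5.5), the series $\sum\omega_kY_k$ and $W$ converge together with all their derivatives. So $D$ is $C^\infty$ on bounded families.

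*The expansion.* If $\|u\|_\infty\le\varepsilon$, then $Y_k=0$ unless $2^{-k-2}<\varepsilon$. By (5.5), the last two terms of $D$ are therefore $O(\varepsilon^r)$ for every $r$. Together with (5.4), this gives $D=T_n+O(\varepsilon^{n+1})$ uniformly, for every $n$. □
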